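\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of strong consistency for a randomly sampled\\ Regression Model with Long Memory Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Araya, Bahamonde, Ferm\'in, Roa and Torres states that the least squares estimator of a linear trend is strongly consistent when the errors are increments of a fractional Brownian motion and the observation times are jittered or form a Poisson process. We give a half-page proof. The noise enters only through the variance of a single increment, and the denominator of the estimator only through a lower bound on the median observation time. The argument also yields an explicit error bound for every sample size.
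\end{abstract}

\noindent\textbf{Key words}: least squares estimator, strong consistency, fractional Brownian motion, jittered sampling, renewal sampling.

\section{Introduction}

Data from astronomy, climatology or finance often arrive at irregular instants, which are naturally modelled as random. Inference from such data has a long history. Masry \cite{masry} treated density estimation, Vilar \cite{vilar} kernel regression, and Bardet and Bertrand \cite{bardet} the spectral density of a Gaussian process.

When the errors are also persistent, a standard model for the noise is the fractional Brownian motion $B^H$ with Hurst index $H\in(1/2,1)$, see \cite{mvn}. This is the centered Gaussian process with $B^H_0=0$ and
\begin{equation}\label{var}
\E\left[(B^H_t-B^H_s)^2\right]=\sigma^2|t-s|^{2H},\qquad s,t\ge 0.
\end{equation}
In \cite{source}, Araya et al.\ considered the regression model
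\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+\Delta B^H_{\tau_i},\qquad \Delta B^H_{\tau_i}=B^H_{\tau_i}-B^H_{\tau_{i-1}},\qquad i\ge 1,
\end{equation}
where the $\tau_i$ are jittered or renewal times with sampling rate $N$. Their main result, \cite[Theorem~3.1]{source}, is that the least squares estimator $\hat a_N$ tends to $a$ almost surely. Their argument expands the second moment of $\sum_i\tau_i\Delta B^H_{\tau_i}$ and estimates the diagonal, adjacent and distant terms for each scheme, using joint densities of up to four times. A separate lemma gives $N^{-1}\sum_{i\le N}\tau_i^2\to1/3$. The same authors developed the renewal case further in \cite{renewal} and the jittered case in \cite{jittered}.

The simplest earlier proof that we know is due to Bertin, Torres and Viitasaari \cite{btv}. They obtain more, namely the almost sure limit of $N(\hat a_N-a)$, for any continuous noise and a large class of times. They sum by parts and identify a Riemann sum, after proving that the mesh tends to $0$ and, by Rosenthal's inequality, that $\tau_N\to1$ and $N^{-1}\sum_{i\le N}\tau_i^2\to1/3$. If only consistency is wanted, that route can be shortened, but it still rests on three facts: the paths of $B^H$ are locally bounded, $\tau_N$ stays bounded, and $\sum_{i\le N}\tau_i^2$ is large.

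The proof given here needs only the last of these facts, and gets it in one line from the median time. It uses no covariance between increments, no regularity of the paths and no limit for the denominator. The reason is that each error in \eqref{model} has variance of order $N^{-2H}$, which is already summable in $N$. No cancellation between the errors is required, so the Cauchy--Schwarz inequality is enough. We do not recover the sharp rate $1/N$ of \cite{btv}, which is not part of the theorem in question.

The tools are classical, and we claim only the observation that they suffice. Bounding a least squares error by the ratio of noise to signal is the idea behind Wold's proximity theorem, see \cite{wold}. The exponential form of Markov's inequality is the usual Chernoff bound \cite{chernoff}. Conditioning on the times and concluding by Borel--Cantelli is the plan of \cite{source}, and our computation of the variance of one sampled increment also appears in \cite[equation~(2)]{rst}.

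Section~\ref{pre} fixes the sampling schemes and the estimator, and Section~\ref{main} contains the theorem with its complete proof. The appendix, on which that proof does not depend, covers other conventions for the model. For simulations we refer to \cite{source,btv}.

\section{Preliminaries}\label{pre}

Fix $H\in(1/2,1)$. For each integer $N\ge1$ we are given times $0=\tau_0<\tau_1<\tau_2<\cdots$, with gaps $t_i=\tau_i-\tau_{i-1}$, following one of the two schemes of \cite{source}.

\begin{enumerate}
\item \textbf{Jittered sampling}. With $\nu_1,\nu_2,\ldots$ independent and uniform on $\left[-\frac1{2N},\frac1{2N}\right]$,
\begin{equation}\label{js}
\tau_i=\frac iN+\nu_i,\qquad i\ge1.
\end{equation}
\item \textbf{Renewal process}. With $t_1,t_2,\ldots$ independent and exponential of mean $1/N$,
\begin{equation}\label{rp}
\tau_i=t_1+\cdots+t_i,\qquad i\ge1.
\end{equation}
\end{enumerate}

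The dependence on $N$ is left out of the notation. All variables live on one probability space, and nothing is assumed about how the times for different values of $N$ are related. We take a jointly measurable version of $B^H$, so that $B^H_{\tau_i}$ is a random variable. The times are independent of $B^H$. This hypothesis is used in \cite{source} at every conditioning on $\tau$, and the appendix shows how to remove it.

From the first $N$ observations of \eqref{model} one forms the least squares estimator
\begin{equation}\label{lse}
\hat a_N=\frac{\sum_{i=1}^N\tau_iY_{\tau_i}}{\sum_{i=1}^N\tau_i^2}.
\end{equation}

\section{Main results}\label{main}

We now prove \cite[Theorem~3.1]{source}, in a quantitative form.

\begin{rem}
The proof uses nothing about the law of $B^H$ except \eqref{var}. It therefore applies unchanged to every jointly measurable noise that satisfies \eqref{var} and is independent of the times, for instance a Rosenblatt or Hermite process. This is the extension announced in \cite[Remark~1]{source}.
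\end{rem}

\begin{thm}\label{thm}
Under either scheme \eqref{js} or \eqref{rp}, for all $N\ge1$ and $\varepsilon>0$,
\begin{equation}\label{tail}
\Prob\left(|\hat a_N-a|>\varepsilon\right)\le\frac{128\,\sigma^2}{\varepsilon^2N^{2H}}+\left(\frac e4\right)^{N/4}.
\end{equation}
Consequently,
\[
\hat a_N\xrightarrow[N\to\infty]{a.s.}a .
\]
\end{thm}

\begin{proof}
Put $m=\lceil N/2\rceil$ and $V_N=\frac1N\sum_{i=1}^N(\Delta B^H_{\tau_i})^2$. At least $N/2$ of the times $\tau_1,\ldots,\tau_N$ are greater than or equal to $\tau_m$. Hence, by \eqref{model}, \eqref{lse} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(\hat a_N-a)^2=\left(\frac{\sum_{i=1}^N\tau_i\,\Delta B^H_{\tau_i}}{\sum_{i=1}^N\tau_i^2}\right)^2
\le\frac{\sum_{i=1}^N(\Delta B^H_{\tau_i})^2}{\sum_{i=1}^N\tau_i^2}
\le\frac{2V_N}{\tau_m^2}.
\end{equation}
We check that both schemes satisfy
\begin{equation}\label{times}
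\E\left[(Nt_i)^{2H}\right]\le4\quad\text{for all } i,
\qquad\qquad
\Prob\left(\tau_m<1/4\right)\le(e/4)^{N/4}.
\end{equation}

\noindent\textbf{Jittered sampling case.}
Here $0\le Nt_i\le2$ and $\tau_m\ge\frac{m-1/2}{N}\ge\frac m{2N}\ge\frac14$.

\medskip
\noindent\textbf{Renewal sampling case.}
The $Nt_i$ are independent standard exponential variables, so $\E[(Nt_i)^2]=2$ and $\E[e^{-Nt_i}]=1/2$. Jensen's inequality gives $\E[(Nt_i)^{2H}]\le2^H$, and Markov's inequality gives
\[
\Prob\left(\tau_m<1/4\right)\le e^{N/4}\,\E\left[e^{-N\tau_m}\right]=e^{N/4}\,2^{-m}\le(e/4)^{N/4}.
\]

Thus \eqref{times} holds in both cases. Conditioning on the times and using \eqref{var}, we get $\E[(\Delta B^H_{\tau_i})^2]=\sigma^2\,\E[t_i^{2H}]$, and so $\E[V_N]\le4\sigma^2N^{-2H}$. By \eqref{cs},
\[
\Prob\left(|\hat a_N-a|>\varepsilon\right)\le\Prob\left(32V_N>\varepsilon^2\right)+\Prob\left(\tau_m<1/4\right),
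\]
and \eqref{tail} follows from Markov's inequality and \eqref{times}. Since $2H>1$ and $e<4$, the right side of \eqref{tail} is summable in $N$. The Borel--Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\ldots$, completes the proof.
\end{proof}

\begin{rem}
Unbiasedness and $L^p$-consistency are also mentioned in \cite{source}, although they are not in the statement of the theorem. Both follow from \eqref{cs}. For an integer $p\ge1$, the Cauchy--Schwarz inequality gives
\[
\left(\E|\hat a_N-a|^p\right)^2\le2^p\,\E[V_N^p]\;\E[\tau_m^{-2p}].
\]
By convexity and the formula for Gaussian moments,
\[
\E[V_N^p]\le\max_{i\le N}\E\left[(\Delta B^H_{\tau_i})^{2p}\right]=(2p-1)!!\,\sigma^{2p}\max_{i\le N}\E\left[t_i^{2Hp}\right]=O(N^{-2Hp}).
\]
The factor $\E[\tau_m^{-2p}]$ stays bounded as $N\to\infty$. Under \eqref{js} it is at most $4^{2p}$. Under \eqref{rp}, $\tau_m$ has a gamma law and the factor equals $N^{2p}/\big((m-1)\cdots(m-2p)\big)$ once $m>2p$. Hence $\|\hat a_N-a\|_{L^p}=O(N^{-H})$. The case $p=1$ shows that $\hat a_N$ is integrable for $N\ge5$, and then $\E[\hat a_N]=a$ by the symmetry $B^H\mapsto-B^H$.
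\end{rem}

\begin{rem}
Avoiding the cross terms also avoids a step of the preprint \cite{source} that does not hold as written. In its renewal case, the term $A_N^{(3,2)}$ is claimed to be $O(N^{-2H})$. That term is a positive constant times
\[
\frac1{N^2}\sum_{\substack{1\le i,j\le N\\ i-j\ge2}}\E\left[\tau_{i+1}\tau_{j+1}(\tau_i-\tau_{j+1})^{2H}\right].
\]
Using $\tau_{i+1}\ge\tau_{j+1}$, independence and Jensen's inequality, each summand is at least $\left(\frac{j+1}N\right)^2\left(\frac{i-j-1}N\right)^{2H}$, so the expression does not tend to $0$.
\end{rem}

\section{Appendix: Random sample size and dependent times}

The proof in \cite{source} uses exactly $N$ observations, as we did. The description of the model there also refers to the number $N(1)=\#\{i\ge1:\tau_i\le1\}$ of observations in the unit interval, and to stopping at the first time beyond $1$. Moreover, independence of the times and the noise is not written into the statement. The same Cauchy--Schwarz bound covers all these readings, if we allow one standard fact. By Kolmogorov's continuity criterion, the continuous version of $B^H$ is almost surely H\"older of every order less than $H$ on compact intervals. Since $H>1/2$, there is an almost surely finite random variable $K$ such that
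\begin{equation}\label{holder}
(B^H_t-B^H_s)^2\le K|t-s|,\qquad s,t\in[0,2].
\end{equation}
Consistency with $N(1)$ observations is known from \cite{renewal,btv}, and consistency without independence from \cite{btv}.

\begin{thm}
Let $B^H$ be the continuous version, and let the times follow \eqref{js} or \eqref{rp}, with arbitrary dependence on $B^H$. Let $n$ be one of $N$, $N(1)$ and $N(1)+1$, and let $\tilde a_N$ be the estimator \eqref{lse} with both sums taken over $1\le i\le n$ (set $\tilde a_N=0$ if $n=0$). Then $\tilde a_N\to a$ almost surely.
\end{thm}

\begin{proof}
Write $S_N=\sum_{i=1}^n\tau_i^2$. If $n\ge1$ and $\tau_n\le2$, the Cauchy--Schwarz inequality and \eqref{holder} give
\[
(\tilde a_N-a)^2\le\frac1{S_N}\sum_{i=1}^nKt_i\le\frac{2K}{S_N}.
\]
It is therefore enough to show that, almost surely, $\tau_n\le2$ for all large $N$ and $S_N\to\infty$. If $n=N$, then $S_N\ge N\tau_m^2/2\ge N/32$ for all large $N$, by \eqref{times} and Borel--Cantelli. For the other two choices of $n$ we have $S_N\ge M_N/4$, where $M_N$ is the number of times in $(1/2,1]$, so that $M_N\to\infty$ suffices.

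\medskip
\noindent\textbf{Jittered sampling case.}
Here $n\le N+1$, so $\tau_n\le1+\frac3{2N}\le2$ for $N\ge2$. Also $\tau_i\in(1/2,1]$ whenever $m<i<N$, so $M_N\ge N/2-2$.

\medskip
\noindent\textbf{Renewal sampling case.}
The times form a Poisson process of rate $N$. The event $\tau_{N(1)+1}>2$ means that no time falls in $(1,2]$, which has probability $e^{-N}$. Furthermore, for each fixed $k$,
\[
\Prob(\tau_N>2)\le e^{-N}\,\E\left[e^{N\tau_N/2}\right]=\left(\frac2e\right)^N,
\qquad
\Prob(M_N\le k)=e^{-N/2}\sum_{j=0}^k\frac{(N/2)^j}{j!}.
\]
All three probabilities are summable in $N$, and the Borel--Cantelli lemma gives both claims.
\end{proof}

\end{document}
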